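# Sharp Consistency Thresholds for Tabular Off-policy Evaluation under Two-way Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way unmeasured confounding (Yu et al., 2024) attaches one latent confounder to each of $N$ trajectories and one to each of $T$ time points. We determine how many values these confounders can take before uniformly consistent off-policy evaluation becomes impossible. We assume fixed finite observation, action and reward spaces, overlap, and observation probabilities bounded below. We assume no smoothness or separation.

If the trajectory-specific confounders are i.i.d. on $K$ values and the time-specific ones form an arbitrary fixed sequence, a consistent estimator exists if and only if $K=o(N\log N)$ and $\log K=o(T)$. The policy value can thus be learned with more latent types than trajectories, although the latent dynamics cannot.

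If the time-specific confounders are i.i.d. on $L$ values and $\log N\asymp\log T$, there are exactly three consistent regimes, up to passing to subsequences. They are $K=o(N\log N)$; $L=o(T\log T)$; and $K\le N^{1+o(1)}$ together with $L\le T^{1+o(1)}$.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from data collected under another. When unrecorded variables drive both actions and outcomes, it requires structural assumptions. Yu et al. (2024) assume that every such variable is specific either to a trajectory or to a time point. Their two-way deconfounder estimates these $N+T$ variables together with the transition function, and then simulates the target policy. Their tabular error bound takes the accuracy of these estimates as an input. It therefore leaves open how rich the latent spaces may be, and whether the latent model must be recovered at all.

Three lines of work bear on these questions.

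1. ***Latent factor methods***: Bian et al. (2023) study OPE with additive two-way effects. For panels without state dynamics, Abadie et al. (2024) use low rank, while Athey and Imbens (2025) and Deaner et al. (2025) use smoothness. All of them estimate means at the level of individual cells $(i,t)$.

2. ***Clustering methods***: Kausik et al. (2023) cluster the trajectories of a separated mixture of Markov decision processes. Without separation, Gao et al. (2016) show that a noisy matrix with $K\le N$ row types and $L\le T$ column types has minimax mean squared error of order $(KL+N\log K+T\log L)/(NT)$. With unrestricted columns, recovery thus requires $K=o(N)$.

3. ***Large-alphabet methods***: Several functionals of a distribution on $K$ observed symbols can be estimated from about $K/\log K$ samples (Valiant and Valiant, 2011; Wu and Yang, 2019). For an average treatment effect with an *observed* discrete confounder and $n$ samples, Zeng et al. (2024) prove that $K=o(n\log n)$ is necessary. Tan and Syrgkanis (2026) report a matching estimator. These methods count repeated symbols, which cannot be done when the symbols are latent.

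We show that the logarithmic gain survives when the confounder is latent and the system is dynamic. Our main estimator never decides whether two trajectories have the same type. It searches greedily for trajectories that help to predict a given one. Signed weights make this search behave, in expectation, as if the dataset were larger by a factor of order $\log N$.

Under the tabular assumptions of Section 2, the paper gives: (1) a necessary and sufficient condition for consistent OPE with arbitrary time-specific confounders; (2) an estimator that is consistent up to this threshold, where cell-level recovery is impossible; and (3) a necessary and sufficient condition when the time-specific confounders are i.i.d. on a finite set and $\log N\asymp\log T$.

## 2 Two-way Unmeasured Confounding with Many Types

Fix finite spaces $\mathcal O$ and $\mathcal A$ with $|\mathcal A|\ge2$, a finite reward set $\mathcal R\subset[-1,1]$ containing $\pm1$, and a target policy $\pi(a|o)$. Trajectory $i$ has a latent type $U_i$, and time $t$ has a latent type $W_t$.

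Given the types, the trajectories are independent Markov chains, and the law of $O_{i,1}$ depends only on $U_i$. Given $O_{i,t}=o$, the outcome $Y_{i,t}=(A_{i,t},R_{i,t},O_{i,t+1})$ has law $\theta_{U_i,W_t}(\cdot|o)$, where
$$\theta_{u,w}(a,r,o'|o)=\pi_b(a|o,u,w)\,\mathcal P(r,o'|a,o,u,w).$$
Both the behavior policy $\pi_b$ and the transition function $\mathcal P$ are unknown. We observe $(O_{i,t},Y_{i,t})$ for $i\le N$ and $t\le T$, and wish to estimate
$$\eta^\pi=\frac1T\sum_{t=1}^T\mathbb E^\pi(R_{1,t}).$$

Fix constants $C>1$ and $0<\kappa\le1/|\mathcal O|$.

**Assumption 1** (Overlap). $\pi(a|o)\le C\pi_b(a|o,u,w)$ for all arguments.

**Assumption 2** (Mixing). Every observation has probability at least $\kappa$, both initially given $U_i$ and under each $\mathcal P(\cdot|a,o,u,w)$.

These imply the coverage assumption of Yu et al. (2024), with constant $C/\kappa$. Let $\Theta$ be the set of *cell parameters* $\theta$ that they allow. It is a product over $o$ of convex polytopes.

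We consider two models. In both, the $U_i$ are i.i.d. from an unknown law $p$ on $[K]=\{1,\dots,K\}$, and the $\theta_{u,w}\in\Theta$ are arbitrary.

- (a) ***Unrestricted time effects***, $\mathcal M(K)$: the sequence $\{W_t\}_t$ is fixed and arbitrary. It may take a new value at every time.
- (b) ***Tabular time effects***, $\mathcal M(K,L)$: the $W_t$ are i.i.d. from an unknown law $q$ on $[L]$, independently of the $U_i$.

For a general random sequence $\{W_t\}_t$ independent of the $U_i$, upper bounds for model (a) apply to the value conditional on that sequence.

Let $\mathfrak R(K)$ and $\mathfrak R(K,L)$ be the minimax risks $\inf_{\widehat\eta}\sup\mathbb E|\widehat\eta-\eta^\pi|$ over the two models. All limits are along sequences $(N,T,K,L)$ with $N,T\to\infty$.

With $K\ge N\ge2$ equally likely types, each type is absent from the data with probability at least $1/4$. The transition error $\varepsilon_{\mathcal P}$ in Theorem 1 of Yu et al. (2024) then cannot vanish uniformly. Recovery also fails on the cells that were observed.

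**Proposition 1** (Failure of recovery). Consider $\mathcal M(K)$ with $K\ge N$, or $\mathcal M(K,L)$ with $K\ge N$ and $L\ge T$. Any estimates $\widehat{\mathcal P}_{i,t}$ satisfy
$$\sup\ \frac1{NT}\sum_{i,t}\mathbb E\,\mathrm{TV}\big(\widehat{\mathcal P}_{i,t},\,\mathcal P(\cdot|A_{i,t},O_{i,t},U_i,W_t)\big)\ge\frac1{8e^2}.$$

## 3 Estimators without Latent Recovery

We define the value of a fitted model and then construct two estimators.

**Model value.** Under the target policy, a cell parameter induces the kernel
$$f(\theta)(r,o'|o)=\sum_{a:\,\pi(a|o)>0}\pi(a|o)\frac{\theta(a,r,o'|o)}{\theta(a|o)}.$$
Call a kernel $F(r,o'|o)$ *admissible* if $F(o'|o)\ge\kappa$ throughout. Each $f(\theta)$ is admissible. Let $V(F_1,\dots,F_T)$ be the expected average reward of the chain with these kernels and a uniform initial observation. Put $J(F)=V(F,\dots,F)$. We extend $f$ and $J$ to arbitrary arrays by first projecting onto $\Theta$ and onto the admissible kernels, respectively.

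**Lines and blocks.** A *line* is a sequence $X=(O_h,Y_h)_{h\le d}$, and a *block* is a list of $b$ lines. In the basic application, a line is a trajectory and $b=1$. In the transposed application, a line is the cross-section at one time, and a block covers $b$ consecutive times.

**Greedy prediction.** A *predictor* $\vartheta$ assigns an outcome distribution $\vartheta_h(\cdot|o)$ to each pair $(h,o)$. Write $\mathbf 1_y$ for the point mass at $y$ and $\|\cdot\|$ for the Euclidean norm. The loss of $\vartheta$ on a line $X$ is
$$\ell_X(\vartheta)=\frac1d\sum_{h=1}^d\|\mathbf 1_{Y_h}-\vartheta_h(\cdot|O_h)\|^2\in[0,2].$$
Fix a step size $\tau\in(0,1)$. *Updating* $\vartheta$ by another line $X'$ replaces $\vartheta_h(\cdot|O'_h)$ with $(1-\tau)\vartheta_h(\cdot|O'_h)+\tau\mathbf 1_{Y'_h}$ for every $h$. We call $X'$ *helpful* if the update lowers $\ell_X$ by at least $\tau^2$. Fewer than $k=\lfloor2/\tau^2\rfloor+1$ successive helpful updates are possible.

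A line of the same type as $X$ is helpful with high probability unless the predictor is already accurate. The difficulty is that the sample may contain no such line for most $X$.

**Signed search.** The input is $n$ blocks and a map $g$ from predictors into a Euclidean unit ball. Set
$$n_0=\lceil n^{1/4}\rceil,\qquad n_1=\frac n{2k},\qquad D=\frac{\log n}{40k},\qquad a_I=\frac{2\,I!\,(-4D)^I}{(2I+2)!}\quad(I=0,1,\dots).$$
Take the following disjoint parts of the sample, with independent Poisson sizes:

- $n_0$ test blocks;
- for each test block and each round $j\le k$, a private pool of $\mathrm{Poisson}(\sqrt n)$ blocks;
- for each round $j\le k$, one shared pool of $\mathrm{Poisson}(n_1)$ blocks.

Return zero if the sample is too small for this. Otherwise, initialize sets $E_1,\dots,E_k$ of block values to be empty, and perform one *run* for each test block in turn. The sets $E_j$ are carried from run to run.

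A run uses the first line $X$ of its test block. It starts with the uniform predictor $\vartheta$, weight $\omega=1$ and output $G=0$. In round $j$, let $B$ be the set of all possible block values that contain a helpful line.

1. If the private pool has blocks in $B$, choose one uniformly. Update $\vartheta$ by its first helpful line and go to the next round.
2. Otherwise, let $I$ be the number of blocks of shared pool $j$ that lie in $B\setminus E_j$. Add $\omega a_Ig(\vartheta)$ to $G$, and then replace $E_j$ by $E_j\cup B$. If $I=0$, stop. If $I>0$, multiply $\omega$ by $1-a_I$, choose one of these $I$ blocks uniformly, update $\vartheta$ as above, and go to the next round.

Every run stops by round $k$. The estimate $\widehat g$ is the average of the $n_0$ outputs, projected onto the unit ball. For fixed $\tau$, it requires polynomially many arithmetic operations and evaluations of $g$.

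The updates are a form of greedy approximation (Jones, 1992). The alternating weights follow the extrapolation idea of Good and Toulmin (1956) and Orlitsky et al. (2016). The sets $E_j$ address a problem caused by latent labels: one block may help many test lines, and its large signed weight would then fail to average out. Because no region of a shared pool is searched twice, the outputs have a martingale structure. The private pools keep the excluded regions small.

**Transposed matching.** The second estimator is for $\mathcal M(K,L)$. Fix $m\ge2$. It estimates, for each trajectory, the moments
$$M_u(y_1,\dots,y_m|o)=\sum_wq_w\prod_{j=1}^m\theta_{u,w}(y_j|o)$$
at $u=U_i$.

Let $b=\lceil\log^2T\rceil$, and call the multiples of $b$ in $[T]$ *grid times*. Take an array $\mathbf t=(t_{lj})_{l\le b,\,j\le m}$ of grid times and a tuple $\mathbf i\in[N]^m$. Let $\widehat M_{\mathbf i,\mathbf t}(\cdot|o)$ be the empirical law of $(Y_{i_j,t_{lj}})_{j\le m}$ over those $l$ for which $O_{i_j,t_{lj}}=o$ for all $j$. If there is no such $l$, use the uniform law.

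Let $\mathbf t^0$ be the array with $t^0_{lj}=lb$. Among arrays with $bm$ distinct entries, choose $\widehat{\mathbf t}$ to minimize
$$\max_{\mathbf i\text{ with distinct entries}}\|\widehat M_{\mathbf i,\mathbf t}-\widehat M_{\mathbf i,\mathbf t^0}\|.$$
Return $\widehat M_i=\widehat M_{(i,\dots,i),\widehat{\mathbf t}}$.

The procedure finds different times that look simultaneous to every group of distinct trajectories, and then reads a single trajectory at those times. It resembles a synthetic control (Abadie et al., 2010) applied to tuples.

## 4 Theoretical Results

Assumptions 1 and 2 are in force throughout, and the spaces, $\pi$, $C$ and $\kappa$ are fixed.

**Theorem 1** (Unrestricted time effects). $\mathfrak R(K)\to0$ if and only if
$$K=o(N\log N)\qquad\text{and}\qquad\log K=o(T).$$
If $K/(N\log N)\to\infty$ and $\pi$ is deterministic, then $\liminf\mathfrak R(K)\ge(C-1)/(C+1)$.

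**Theorem 2** (Tabular time effects). Suppose $\log N\asymp\log T$. Then $\mathfrak R(K,L)\to0$ if and only if
$$\min\left\{\frac K{N\log N},\ \ \frac L{T\log T},\ \ \left(\max\Big\{\frac{\log K}{\log N},\frac{\log L}{\log T}\Big\}-1\right)_+\right\}\longrightarrow0.\tag{1}$$

The theorems have three consequences.

1. **Evaluation is easier than recovery.** With $K\asymp N\sqrt{\log N}$ equally likely types, almost every trajectory is the only one of its type, and Proposition 1 applies. The value is still consistently estimable whenever $\log N=o(T)$.

2. **Above the threshold, the two-way structure can be useless.** Take one observation state and a deterministic $\pi$ with action $a$. Consider $2C/(C+1)$ times the average of $R_{i,t}\mathbb I(A_{i,t}=a)$. All propensities lie in $[1/C,1]$, so its bias is at most $(C-1)/(C+1)$ for every $K$, and its variance is $O(1/N)$. This estimator ignores the latent structure, yet it attains the lower bound of Theorem 1 once $K\gg N\log N$.

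3. **Counting parameters does not decide consistency.** Let $N=T$. Consistency holds for $K=L\asymp N\log^{10}N$. It also holds for $K\asymp N\sqrt{\log N}$ with any $L$. It fails for $K\asymp N\log N$ and $L\asymp N^{1.01}$.

The upper bounds rest on the following guarantees. Write $\|\vartheta\|_d^2=d^{-1}\sum_{h,o}\|\vartheta_h(\cdot|o)\|^2$.

**Proposition 2** (Signed search). Suppose that the $n$ blocks are i.i.d. and satisfy two conditions.

- (i) The lines in a block have hidden labels that are i.i.d. from a law $p$ on $[K]$.
- (ii) There are $\theta_z\in\Theta^d$ such that, given all labels in its block, a line with label $z$ satisfies
$$\mathbb P(O_h=o\mid O_{<h})\ge\kappa,\qquad\mathbb P(Y_h=y\mid O_{\le h},Y_{<h})=\theta_{z,h}(y|O_h).$$

Let $g$ be $\lambda$-Lipschitz for $\|\cdot\|_d$. Suppose $n\to\infty$, $b\le n^{1/10}$, $\log n=o(d)$ and $K=o(nb\log n)$. Then, for fixed $\tau$ and uniformly over such models,
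$$\mathbb E\Big\|\widehat g-\sum_zp_zg(\theta_z)\Big\|\le\frac{\lambda\sqrt{2\tau}}\kappa+o(1).$$

**Proposition 3** (Transposed matching). Suppose $\log N\asymp\log T$, $K\le N^{1+o(1)}$ and $L\le T^{1+o(1)}$. For fixed $m$, uniformly over $\mathcal M(K,L)$,
$$\frac1N\sum_i\mathbb E\|\widehat M_i-M_{U_i}\|\to0.$$

## A Discussion

### A.1 Limitations

The theorems locate the boundary of uniform consistency. They do not give optimal rates inside it. The estimators have large constants, and transposed matching uses an exhaustive search, so neither is proposed as a practical replacement for the two-way deconfounder. Theorem 2 uses independence of the $W_t$ and $\log N\asymp\log T$. Theorem 1 needs neither.

### A.2 Future work

With an observed confounder, the large alphabet contributes an error of order $K/(N\log N)$ (Zeng et al., 2024; Tan and Syrgkanis, 2026). We do not know whether this order is attainable in $\mathcal M(K)$ when $T$ is large.

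## B Proofs

### B.1 Notations and stability

Constants $c>0$ depend only on the fixed quantities of Section 2 and may change between occurrences. All final estimators are bounded. Changing the data law by $o(1)$ in total variation therefore changes their risk by $o(1)$. In $\mathcal M(K,L)$, put $\bar F_u=\sum_wq_wf(\theta_{u,w})$.

**Lemma 1.** The map $f$ is $c$-Lipschitz, and admissible kernels satisfy
$$|V(F_1,\dots,F_T)-V(F'_1,\dots,F'_T)|\le\frac cT\sum_t\|F_t-F'_t\|.$$
In particular, $J$ is $c$-Lipschitz. The value given $\{W_t\}_t$ equals
$$\sum_up_uV\big(f(\theta_{u,W_1}),\dots,f(\theta_{u,W_T})\big)+O(1/T).\tag{2}$$
In $\mathcal M(K,L)$, it differs from $\eta^\pi$ by $O(T^{-1/2})$ in $L^1$, and
$$\mathbb E\Big|\eta^\pi-\frac1N\sum_iJ(\bar F_{U_i})\Big|=O(N^{-1/2}+T^{-1}).\tag{3}$$

*Proof.* The denominators in $f$ are bounded below on the convex set $\Theta$, and projections are nonexpansive. Hence $f$ is Lipschitz.

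Two chains with the same admissible kernels can be coupled to meet with probability at least $\kappa$ at each step. The expected remaining total reward therefore varies by at most $2/\kappa$ over starting observations. Replacing the kernels one at a time gives the bound on $V$. Replacing the initial law gives (2).

In $\mathcal M(K,L)$, changing one $W_t$ changes the conditional value by $O(1/T)$. The Efron–Stein inequality gives the $L^1$ bound. Finally, $W_t$ is independent of the past, so under $\pi$ and given $U_i=u$, a trajectory is Markov with kernel $\bar F_u$. Thus $\eta^\pi=\sum_up_uJ(\bar F_u)+O(1/T)$, which gives (3). ∎

### B.2 Proof of Proposition 1

Take $p$ uniform, and take $W_t=t$ or $q$ uniform, according to the model. Let $\pi_b=\pi$, and let all observations be uniform and independent. Let the rewards be $\pm1$ with mean $s_{u,w}/2$, where the $s_{u,w}$ are independent fair signs.

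With probability at least $(1-1/N)^{N-1}(1-1/T)^{T-1}\ge e^{-2}$, no other cell has the same pair of types as $(i,t)$. In that case, even given all types, both values of its sign have posterior probability at least $1/4$. The two candidate transition laws are $1/2$ apart in total variation. The posterior risk is therefore at least $1/8$. ∎

### B.3 Proof of Proposition 2

The pools fit into the sample with probability $1-o(1)$, so we may treat them as independent Poisson samples. Let $\mu$ be the law of an observed block, and put $\bar g=\sum_zp_zg(\theta_z)$. Labels with $p_z=0$ are ignored.

**Step 1: the weights.** We have $a_0=1$ and $|a_I|\le(4D)^I/I!\le e^{4D}$. If $I\sim\mathrm{Poisson}(x)$, the power series of $\sin^2$ gives
$$\mathbb Ea_I=\phi(x):=e^{-x}\,\frac{\sin^2\sqrt{Dx}}{Dx},\qquad\phi(0)=1.$$
Since $1-y^2/3\le\sin^2y/y^2\le\min(1,y^{-2})$,
$$0\le\phi(x)\le\min\Big\{1,\frac1{Dx}\Big\},\qquad1-\phi(x)\le(1+D)x.\tag{4}$$
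The output $G_l$ of run $l$ satisfies $\|G_l\|\le(1+e^{4D})^k\le2^kn^{1/10}$.

**Step 2: an ideal run.** A shared pool is a family of independent Poisson counts, one for each of the finitely many block values. Let $\mathcal G_{l-1}$ record the test blocks, private pools, random choices and shared counts used in the first $l-1$ runs.

In shared pool $j$, these runs have used only the counts on $E_j$. Given $\mathcal G_{l-1}$, the other counts are still independent with their original laws. Different rounds of run $l$ use different pools. Hence, when instruction 2 is reached, $I$ is conditionally Poisson with mean $n_1\mu(B\setminus E_j)$. Given any positive value of $I$, the chosen block has law $\mu(\cdot\mid B\setminus E_j)$.

Define the *ideal run* by replacing instruction 2 as follows: stop with probability $\phi(n_1\mu(B\setminus E_j))$, and otherwise update by a fresh block from $\mu(\cdot\mid B\setminus E_j)$. By (4), this is a valid random procedure. Let $\vartheta^*$ be its final predictor. Backward induction over the rounds gives
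$$\mathbb E(G_l\mid\mathcal G_{l-1})=\mathbb E\big(g(\vartheta^*)\mid\mathcal G_{l-1}\big).\tag{5}$$
By orthogonality of martingale differences,
$$\mathbb E\Big\|\frac1{n_0}\sum_l\big\{G_l-\mathbb E(G_l\mid\mathcal G_{l-1})\big\}\Big\|^2\le4^kn^{1/5-1/4}\to0.\tag{6}$$

Let $z$ be the label of the test line. Call $\vartheta$ *inaccurate* if $\|\vartheta-\theta_z\|_d^2>2\tau/\kappa^2$. We show that $\vartheta^*$ is inaccurate with probability $o(1)$, uniformly in $l$.

**Step 3: lines with the same label are helpful.** Fix $z$ and an inaccurate $\vartheta$. Let $X,X'$ be lines with label $z$ from independent blocks. Updating by $X'$ lowers $\ell_X$ by at least $2\tau S-2\tau^2$, where
$$S=\frac1d\sum_{h,o}\mathbb I(O_h=O'_h=o)\,\big\langle\mathbf 1_{Y_h}-\vartheta_h(\cdot|o),\ \mathbf 1_{Y'_h}-\vartheta_h(\cdot|o)\big\rangle.$$
Given $(O_{\le h},Y_{<h},O'_{\le h},Y'_{<h})$, the terms with index $h$ have total mean
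$$\sum_o\mathbb I(O_h=O'_h=o)\,\|\theta_{z,h}(\cdot|o)-\vartheta_h(\cdot|o)\|^2.$$
Given $(O_{<h},O'_{<h})$, this expression has mean at least $\kappa^2\sum_o\|\theta_{z,h}(\cdot|o)-\vartheta_h(\cdot|o)\|^2$. Apply Azuma's inequality once for each of the two filtrations. With probability at least $1-2e^{-c\tau^2d}$,
$$S\ge\kappa^2\|\vartheta-\theta_z\|_d^2-\tau/2\ge3\tau/2.$$
On this event, $X'$ is helpful.

Let $\mu_z$ be the law of a block given that it contains label $z$. Call $\vartheta$ *misleading* for $(z,X)$ if it is inaccurate and $\mu_z(B)<1/2$. Take $X'$ to be the first line with label $z$ in such a block. By Markov's inequality, any fixed predictor is misleading with probability at most $4e^{-c\tau^2d}$ over $(z,X)$.

**Step 4: adaptivity.** In any round of the ideal run, the probability of selecting a given block value $\xi$ is at most
$$\{\sqrt n+(1+D)n_1\}\,\mu(\xi)\le n^2\mu(\xi),$$
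by (4). After $j$ updates, the predictor is one of at most $b^j$ candidates determined by the selected blocks alone. If those blocks were independent draws from $\mu$, each candidate would be independent of $(z,X)$. A change of measure therefore bounds the probability that the ideal run meets a misleading predictor by
$$k(bn^2)^k\cdot4e^{-c\tau^2d}=o(1).\tag{7}$$
Here we used $\log n=o(d)$.

**Step 5: the excluded regions.** A set $B$ is added to $E_j$ only if a private pool misses it. The expected mass added by one actual run is thus at most $\sup_{x\ge0}xe^{-\sqrt nx}\le n^{-1/2}$. Hence $\mathbb E\mu(E_j)\le n_0/\sqrt n$ before every run.

Let $\alpha_z=1-(1-p_z)^b\ge p_z$ be the probability that a block contains label $z$. A block has at most $b$ labels, so
$$\sum_zp_z\mu_z\le\sum_z\alpha_z\mu_z\le b\mu.$$
The test label $z$ is independent of $\mathcal G_{l-1}$. By Markov's inequality, the sets $E_j$ at the start of run $l$ satisfy
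$$\mathbb P\Big(\max_j\mu_z(E_j)>\tfrac14\Big)\le\frac{4kbn_0}{\sqrt n}=o(1).\tag{8}$$

**Step 6: stopping too early.** Consider a round in which the predictor is inaccurate but not misleading, and $\mu_z(E_j)\le1/4$. Then
$$\mu(B\setminus E_j)\ge\alpha_z\mu_z(B\setminus E_j)\ge\alpha_z/4.$$
By (4), the ideal run stops in this round with probability at most $4/(Dn_1\alpha_z)$. Also, $\alpha_z\ge bp_z/(1+bp_z)$. The probability of stopping in such a round is therefore at most
$$\frac{4k}{Dn_1}\sum_z\frac{p_z}{\alpha_z}\le\frac{320k^3(1+K/b)}{n\log n}=o(1).\tag{9}$$

By (7)–(9), $\vartheta^*$ is inaccurate with probability $o(1)$. Hence
$$\mathbb E\|g(\vartheta^*)-g(\theta_z)\|\le\lambda\sqrt{2\tau}/\kappa+o(1).$$
Since $\mathbb E(g(\theta_z)\mid\mathcal G_{l-1})=\bar g$, equations (5) and (6) give the claimed bound for the average output. The final projection cannot increase its distance from $\bar g$. ∎

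### B.4 Proof of Proposition 3

A standard second-moment argument shows that repeated types can be planted with little change to the data law.

**Lemma 2.** Fix $m\ge2$, and let $p$ have at most $n^{1+o(1)}$ atoms. Draw $m$ groups of $n$ independent labels from $p$. Choose one uniform position in each group, and overwrite these $m$ labels by a single fresh draw from $p$. This changes the law of the labels by at most $n^{-1/(2m)+o(1)}$ in total variation.

*Proof.* The likelihood ratio $\Lambda$ is the average, over the $n^m$ choices of positions, of
$$\sum_zp_z^{1-m}\,\mathbb I(\text{all }m\text{ labels equal }z).$$
Call $z$ heavy if $p_z\ge n^{-1-1/(2m)}$. The other labels contribute a nonnegative part of $\Lambda$ with mean $\epsilon\le n^{-1/(2m)+o(1)}$.

In the heavy part, choices with no common position are independent. The fraction of pairs of choices with exactly $j$ common positions is at most $\binom mjn^{-j}$. The variance of the heavy part is thus at most
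$$\sum_{j=1}^m\binom mjn^{-j}\sum_{z\text{ heavy}}p_z^{2-j}\le2^mn^{-1/2}.$$
Hence $\mathbb E|\Lambda-1|\le2\epsilon+2^{m/2}n^{-1/4}$. ∎

*Proof of Proposition 3.*

**Step 1: a nearby model.** Apply Lemma 2 in $b^2$ disjoint sets of trajectories of equal size. This plants $b^2$ disjoint $m$-tuples of trajectories, each with a common type. In the same way, plant $b$ tuples among the grid times after the first $b$. They form an array $\mathbf t^*$ with distinct entries.

The groups can be taken to have sizes $N^{1-o(1)}$ and $T^{1-o(1)}$, and $b$ is polylogarithmic in both $N$ and $T$. The total change in law is therefore $o(1)$. From now on, condition on the planted positions.

Next, for each grid time $t$, generate $O_{i,t}$ by restarting trajectory $i$ from a fixed observation at time $t-b+1$. By coupling, this changes the joint law of the types and the grid data by at most $NT(1-\kappa)^{b-1}=o(1)$.

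Given all types, the grid cells are now independent. The law of $O_{i,t}$ is bounded below by $\kappa$. It depends only on $U_i$ and on the time types strictly between $t-b$ and $t$.

**Step 2: distinct trajectories.** Condition on $\{U_i\}_i$. Fix a tuple $\mathbf i$ with distinct entries, and let $\mathbf t$ be $\mathbf t^0$ or $\mathbf t^*$. The $b$ tuples of cells used by $\widehat M_{\mathbf i,\mathbf t}$ are i.i.d.

Within each tuple, all $m$ times have a common type drawn from $q$. The event that all $m$ observations equal $o$ is independent of this type and has probability at least $\kappa^m$. Given that event, the outcomes have law
$$Q_{\mathbf i}(y_1,\dots,y_m|o)=\sum_wq_w\prod_j\theta_{U_{i_j},w}(y_j|o).$$
Since $b/\log N\to\infty$, Hoeffding's inequality and a union bound over $N^m$ tuples give $\max_{\mathbf i}\|\widehat M_{\mathbf i,\mathbf t}-Q_{\mathbf i}\|=o_P(1)$ for both arrays. The array $\mathbf t^*$ is a candidate in the definition of $\widehat{\mathbf t}$, so
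$$\max_{\mathbf i\text{ with distinct entries}}\|\widehat M_{\mathbf i,\widehat{\mathbf t}}-Q_{\mathbf i}\|=o_P(1).\tag{10}$$
For a planted tuple of trajectories with type $u$, we have $Q_{\mathbf i}=M_u$.

**Step 3: single trajectories.** Now condition on $\{W_t\}_t$ instead. Fix an array $\mathbf t$ with distinct entries, and consider the bounded errors $\|\widehat M_{\mathbf i,\mathbf t}-M_{U_{i_1}}\|$. Let $\mathbf i$ range over the planted tuples and over the tuples $(i,\dots,i)$ with $i$ unplanted.

All these errors are i.i.d. Indeed, in either case one draws a type $u\sim p$ and then one independent cell of type $u$ at each of the $bm$ times.

There are at most $T^{bm}$ arrays, and $bm\log T=o(b^2)$. By Hoeffding's inequality and a union bound, the average errors over the two families differ by $o_P(1)$, uniformly in $\mathbf t$. At $\widehat{\mathbf t}$, the average over planted tuples is $o_P(1)$ by (10). The same therefore holds for the unplanted trajectories. These form a fraction $1-o(1)$ of the sample, and all errors are bounded. ∎

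### B.5 Lower-bound construction

We match moments twice: once for the cell parameters and once for the type frequencies. The use of Chebyshev polynomials with Poisson sampling follows Wu and Yang (2019); see also Zeng et al. (2024). Because trajectories are long, two of the same type may reveal how that type's cell parameters are distributed. The construction must therefore remain hard when this information is disclosed for every repeated type.

**Lemma 3.** Let $0<\ell<r$, and let $v\ge1$ be an integer. There is a signed measure $\nu$ on $v+1$ points of $[\ell,r]$ such that $|\nu|$ is a probability measure and
$$\int x^j\,d\nu=0\quad(1\le j\le v),\qquad\int d\nu=\delta_v(\ell/r):=\frac1{\cosh\big(2v\operatorname{artanh}\sqrt{\ell/r}\big)}.$$

*Proof.* Let $x_0<\dots<x_v$ be the extremal points of the degree-$v$ Chebyshev polynomial rescaled to $[\ell,r]$. Lagrange interpolation gives $Q(0)=\sum_jw_jQ(x_j)$ for all polynomials of degree at most $v$.

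The $w_j$ alternate in sign because $0<\ell$. The Chebyshev polynomial takes alternating values $\pm1$ at the nodes. Hence $\sum_j|w_j|$ equals its absolute value at zero, which is $1/\delta_v(\ell/r)$. Normalize the weights $w_j$ by this sum. ∎

Suppose each label $z$ has a sign $s_z$. The *pattern* of a sample is its partition into classes of equal labels, together with the signs of all classes of size at least two.

**Lemma 4.** Fix $\rho>0$, and let $n\to\infty$ with $K\ge\rho n\log n$. There are priors $\Pi_\pm$ on a law $p$ on $[K]$ and signs $s\in\{\pm1\}^K$ with the following properties.

- Under $\Pi_\pm$, $\sum_zp_zs_z\to\pm\gamma(\rho)$ in probability, where $\gamma(\rho)=1/\cosh(30\sqrt{3/\rho})$.
- The two laws of the pattern of $n$ draws from $p$ are $o(1)$ apart in total variation.

*Proof.* Apply Lemma 3 with $\ell=3/(\rho\log n)$, $r=\log n$ and $v=\lceil15\log n\rceil$. Then $\int d\nu\to\gamma(\rho)$. Draw a Poisson process $\{x_z\}$ with intensity $2n\,|\nu|(dx)/x$, counting points with multiplicity. Under $\Pi_\pm$, put
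$$p_z\propto x_z,\qquad s_z=\pm\operatorname{sign}\nu(\{x_z\}).$$
The expected number of points lies between $2n/r$ and $2n/\ell\le2K/3$. So there are between $1$ and $K$ points with probability $1-o(1)$. On the complementary event, choose $(p,s)$ arbitrarily.

The sums $\sum_zx_z$ and $\sum_zx_zs_z$ have means $2n$ and $\pm2n\int d\nu$, and variances at most $2nr$. This proves the first claim.

For the second, give label $z$ an independent $\mathrm{Poisson}(x_z)$ number of draws, and order all draws at random. With probability $1-o(1)$ there are at least $n$ draws, and the first $n$ are then i.i.d. from $p$.

Let $H_{j,\sigma}$ count the labels with $j$ draws and sign $\sigma$. These counts are independent Poisson variables. The pattern can be generated from $H_{1,+}+H_{1,-}$ and $(H_{j,\sigma})_{j\ge2,\sigma}$ by a rule common to both priors.

The sum $H_{1,+}+H_{1,-}$ has the same law under both priors. The total variation distance between two Poisson laws is at most the difference of their means. The remaining counts therefore contribute at most
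$$4n\sum_{j\ge2}\Big|\int\frac{e^{-x}x^{j-1}}{j!}\,d\nu\Big|\le4n\sum_{h>v}\frac{(2r)^h}{h!}\le4n\sum_{h>v}e^{-h}=o(1).$$
The first inequality expands $e^{-x}$ and uses the vanishing of moments $1,\dots,v$. The second uses $h!\ge(h/e)^h$ and $2e/15<1/e$. ∎

**Hard cell parameters.** Let all observations be uniform and independent of everything else. For each $o$, let $a_o$ be an action minimizing $\pi(a|o)$. For $x\in[1/C,1]$ and $\sigma=\pm1$, define $\theta^{x,\sigma}\in\Theta$ as follows.

- The behavior policy follows $\pi$ with probability $x$, and otherwise takes $a_o$.
- Action $a_o$ yields a fair $\pm1$ reward. Every other action yields reward $\sigma$.

The mean reward of $\pi$ in this cell is $\beta\sigma$, where $\beta=|\mathcal O|^{-1}\sum_o\{1-\pi(a_o|o)\}$. We have $\beta\ge1/2$, with $\beta=1$ when $\pi$ is deterministic.

Fix $m\ge1$, and take $\nu$ from Lemma 3 on $[1/C,1]$ with $v=m$. Let $\Gamma_\pm$ be the law of $\theta^{x,\sigma}$ when $x\sim|\nu|$ and $\sigma=\pm\operatorname{sign}\nu(\{x\})$. The mean reward of $\pi$ under $\Gamma_\pm$ is $\pm\beta\delta_m(1/C)$.

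Every coordinate of $\theta^{x,\sigma}$ is affine in $(x,\sigma x)$. A product of at most $m$ coordinates thus has the form $Q_0(x)+\sigma xQ_1(x)$ with $\deg Q_1<m$. Since $\int xQ_1\,d\nu=0$, the laws $\Gamma_+$ and $\Gamma_-$ have the same moments up to degree $m$.

**Lemma 5.** Fix $\rho>0$.

- (a) If $K\ge\rho N\log N$, then $\liminf\mathfrak R(K)\ge\beta\,\delta_1(1/C)\,\gamma(\rho)$.
- (b) If $K\ge\rho N\log N$ and $L\ge T^{1+\rho}$, then $\liminf\mathfrak R(K,L)>0$.
- (c) If $L\ge\rho T\log T$ and $K\ge N^{1+\rho}$, then $\liminf\mathfrak R(K,L)>0$.

*Proof.* For (a), take $W_t=t$ and $m=1$. For (b), take $q$ uniform and a fixed integer $m>1/\rho$. In both cases, no time type appears more than $m$ times, with probability $1-o(1)$. In (b), this follows from $T^{m+1}/L^m\to0$.

Draw $(p,s)$ from $\Pi_\pm$ with $n=N$. Then draw the $\theta_{u,w}\sim\Gamma_{s_u}$ independently. Given the sampled types and the signs, the probability of the data is
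$$|\mathcal O|^{-N}\prod_{u,w}\int\prod_{(i,t):\,U_i=u,\,W_t=w}\theta(Y_{i,t}|O_{i,t})\;\Gamma_{s_u}(d\theta).\tag{11}$$
If type $u$ occurs only once, each of its integrands has degree at most $m$, so its factors do not depend on $s_u$. Given the time types, the data law therefore depends only on the pattern of $U_1,\dots,U_N$. By Lemma 4, the two marginal data laws are $o(1)$ apart.

Given $(p,s)$, the value $\eta^\pi$ has mean $\beta\delta_m(1/C)\sum_up_us_u$. Its variance is at most $1/T$ in (a) and $1/L$ in (b). Under the two priors it thus converges in $L^1$ to $\pm\Delta$, where $\Delta=\beta\delta_m(1/C)\gamma(\rho)$. Since $|\widehat\eta-\Delta|+|\widehat\eta+\Delta|\ge2\Delta$, the average of the two Bayes risks of any estimator is at least $\Delta-o(1)$.

Formula (11) treats the two sets of types symmetrically. For (c), take $p$ uniform, draw $(q,s)$ from Lemma 4 with $n=T$, and let $\theta_{u,w}\sim\Gamma_{s_w}$. The same argument applies. ∎

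### B.6 Proof of Theorem 1

**Sufficiency.** Keep $n=\min\{N,\max(K^2,T)\}$ trajectories. Then $n\to\infty$, $K=o(n\log n)$ and $\log n=o(T)$. Apply Proposition 2 with $b=1$, $d=T$, $\theta_u=(\theta_{u,W_t})_{t\le T}$ and
$$g(\vartheta)=V\big(f(\vartheta_1),\dots,f(\vartheta_T)\big).$$
Condition (ii) follows from the Markov property and Assumption 2. By Lemma 1, $g$ is $c$-Lipschitz and $\sum_up_ug(\theta_u)=\eta^\pi+O(1/T)$. Thus $\limsup\mathfrak R(K)\le c\sqrt\tau$ for every $\tau\in(0,1)$, and the limit is zero.

**Necessity.** If $K\ge\rho N\log N$ along a subsequence, Lemma 5(a) bounds the risk away from zero there.

Suppose instead that $\log K\ge\rho T$ along a subsequence. Put $d=\min\{T,\lfloor\log_2K\rfloor\}$ and $W_t=t$. For $m=1$, each of $\Gamma_\pm$ has two support points. Let a trajectory's type be a list of $d$ independent draws from $\Gamma_\pm$, which serve as its first $d$ cell parameters. Use one common cell parameter at all later times.

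Each model has $2^d\le K$ types. The two data laws coincide because the first moments of $\Gamma_\pm$ agree. The values differ by $2\beta\delta_1(1/C)\,d/T$, which is bounded away from zero.

**The limiting lower bound.** If $K/(N\log N)\to\infty$, Lemma 5(a) applies for every $\rho$. We have $\gamma(\rho)\to1$ as $\rho\to\infty$, and $\delta_1(1/C)=(C-1)/(C+1)$. For deterministic $\pi$, also $\beta=1$. ∎

### B.7 Proof of Theorem 2

**Sufficiency.** Under (1), every subsequence has a further subsequence along which one of the three terms tends to zero. We may therefore treat the terms separately.

*Case 1: $K=o(N\log N)$.* Since $\log N\asymp\log T$, we have $\log K=o(T)$. Apply Theorem 1 conditionally on $\{W_t\}_t$. By Lemma 1, the conditional value is within $O(T^{-1/2})$ of $\eta^\pi$ in $L^1$.

*Case 2: $L=o(T\log T)$.* Condition on $\{U_i\}_i$. Put $b=\lceil\log^2T\rceil$, and divide time into $n=\lfloor T/(2b)\rfloor$ windows of length $2b$. The last $b$ cross-sections of each window form a block, with lines of length $d=N$.

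Restart all trajectories from a fixed observation at the beginning of each window. By coupling, this changes the joint law of the blocks by at most $NT(1-\kappa)^b=o(1)$. The restarted blocks are i.i.d., and their line labels $W_t$ are i.i.d. from $q$.

Given all time types, the entries of a cross-section are independent, and each observation has probability at least $\kappa$. Averaging over the time types outside the block gives condition (ii) of Proposition 2, with $\theta_w=(\theta_{U_i,w})_{i\le N}$. Also $L=o(nb\log n)$, $\log n=o(N)$, and eventually $b\le n^{1/10}$.

Apply the proposition to
$$g(\vartheta)=(N|\mathcal O|)^{-1/2}\big(f(\vartheta_i)\big)_{i\le N}.$$
After rescaling, it gives estimates $\widehat F_i$ with
$$\frac1N\sum_i\mathbb E\|\widehat F_i-\bar F_{U_i}\|\le c\sqrt\tau+o(1).$$
By Lemma 1, $N^{-1}\sum_iJ(\widehat F_i)$ has risk at most $c\sqrt\tau+o(1)$. The step size $\tau$ is arbitrary.

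*Case 3: $K\le N^{1+o(1)}$ and $L\le T^{1+o(1)}$.* Fix $\epsilon>0$. For each $o$, $f(\theta)(\cdot|o)$ is a continuous function of $\theta(\cdot|o)$. By the Weierstrass theorem, a vector of polynomials in $\theta(\cdot|o)$ approximates it within $\epsilon$ on $\Theta$. Since $\sum_y\theta(y|o)=1$, we may take these polynomials to be homogeneous of a common degree $m\ge2$.

Averaging over $w\sim q$ yields a linear map $\Psi$, independent of $N$, $T$ and the unknown model, such that $\|\Psi(M_u)-\bar F_u\|\le c\epsilon$ for every $u$. By Proposition 3 and Lemma 1, $N^{-1}\sum_iJ(\Psi(\widehat M_i))$ has risk at most $c\epsilon+o(1)$. Again $\epsilon$ is arbitrary.

**Necessity.** If (1) fails, all three terms are at least some $\rho>0$ along a subsequence. There we have $K\ge\rho N\log N$ and $L\ge\rho T\log T$. Along a further subsequence, either $L\ge T^{1+\rho}$ throughout or $K\ge N^{1+\rho}$ throughout. Lemma 5(b) or 5(c) then bounds the risk away from zero. ∎
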